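\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\TT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\ee}{\boldsymbol e}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jump}[1]{[\![\nabla #1]\!]}

\title{Robust Two-Sided A Posteriori Error Estimates\\
for Adaptively Regularised Poisson Control}
\author{Claude}
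\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Power and Pryer discretise the unconstrained distributed control problem for
the Poisson equation with an elementwise parameter $\alpha_h$ in place of the
regularisation parameter $\alpha$. Their a posteriori lower bound degenerates
as $\alpha\to0$. For the same scheme and the same norm, we construct an
explicit estimator that is equivalent to the error up to data oscillation,
uniformly in $\alpha$, $\alpha_h$ and the mesh size. This holds for a fixed
polynomial degree on shape-regular meshes of Lipschitz polyhedra. The number
of indicators is linear in the number of elements. The equivalence persists
under exponential weights, so that the upper bound is also local, on the scale
$\alpha^{1/4}$. Some indicators gather data over distances of order
$\alpha^{1/4}$. For linear elements on fine uniform meshes in one dimension,
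we prove that this range is necessary, and that every estimator assembled from
element patches can lose a factor of order $\alpha^{-1/2}$.

\medskip\noindent
{\small\textbf{Keywords:} Elliptic optimal control, Adaptive regularisation,
Robust a posteriori error estimates, Multilevel frames}

\section{Introduction}

Optimal control problems of tracking type balance the distance to a target
against the cost of the control. When the state solves the Poisson equation
and the cost carries a small weight $\alpha$, the optimality system is
singularly perturbed, with layers of width $\alpha^{1/4}$. An adaptive finite
element method therefore needs error bounds whose quality does not depend on
$\alpha$.

Power and Pryer \cite{PP} proposed to adapt the regularisation together with
the mesh. They replace $\alpha$ in the discrete optimality system by a
piecewise constant function $\alpha_h\in[\alpha,1]$, and measure the state and
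adjoint errors $\ee=(e_u,e_z)$ by
\[
 \|\ee\|_X^2=\alpha\|\nabla e_u\|^2+\|\nabla e_z\|^2 .
\]
Their main result is a pair of a posteriori bounds. The upper bound is
$\|\ee\|_X^2\le C(\eta_h^2+\eta_\alpha^2)$, where $\eta_h$ is a standard
residual estimator and
$\eta_\alpha=\|\alpha^{-1/2}(\alpha_h-\alpha)\nabla u_h\|$. The lower bound,
stated for $H^2$ solutions, does not reverse this inequality. For $\eta_h$ it
contains the additional terms
$h_T^2\alpha^{-1}(\alpha\|e_u\|_T^2+\|e_z\|_T^2)$. For $\eta_\alpha$ it
contains the factor $\alpha^{-1}-1$ and a term involving the exact state
itself. The loss is real: Example~\ref{ex:const} shows that $\eta_\alpha$ can
exceed the error by a factor of order $\alpha^{-1/2}$ when
$\alpha_h\equiv2\alpha$.

For consistent discretisations, the dependence on $\alpha$ is studied by
Gaspoz, Kreuzer, Veeser and Wollner \cite{GKVW}, in a much wider class of
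control problems. The gap between their bounds is $O(\alpha^{-1/2})$ in
general. It improves in the absence of control constraints and is bounded on
sufficiently fine meshes. For reaction--diffusion equations, robust estimators
in the energy norm go back to Verf\"urth \cite{V98}; see also \cite{SV,TV}.
That norm contains an $L^2$ term, as do the norms in which the optimality
system is known to be uniformly stable \cite{SZ,Z}. The norm $\|\cdot\|_X$ has
no such term to absorb the zero-order part of the residual.

When $\alpha_h\ne\alpha$, Galerkin orthogonality fails as well. For the
Poisson problem, this can be handled by multilevel estimators on nested meshes
\cite{BJR,HS,VPS}. The closest to our approach is that of Harbrecht and
Schneider \cite{HS}, who expand the residual in the frame underlying the BPX
preconditioner \cite{BPX} and bound the fine scales by element and facet
residuals.

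In this paper we close the gap for the scheme and the norm of \cite{PP}. We
define a mesh estimator $\zeta$ and a regularisation estimator $\mu$ such that
\[
 \|\ee\|_X\le C(\zeta+\mu+\osc),\qquad
 \zeta\le C(\|\ee\|_X+\osc),\qquad
 \mu\le C\|\ee\|_X ,
\]
where $\osc$ is the oscillation of the target. The constant depends only on
the domain, the polynomial degree and shape regularity. No relation between
$h$, $\alpha$ and $\alpha_h$ is assumed, and neither extra regularity nor a
mesh hierarchy is needed. The upper bound implies that of \cite{PP}, and all
three inequalities hold with exponential weights. The estimator $\mu$ uses
information over distances up to order $\alpha^{1/4}$. In one dimension, for
linear elements on fine uniform meshes, we show that no robust sum of local
indicators can have a range of smaller order.

The main new ingredient is a characterisation of $\|\ee\|_X$ by
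\emph{differences} of neighbouring local averages of the residuals, on all
dyadic scales below $\alpha^{1/4}$. Taking differences removes the $L^2$ terms
from the lower bound. Several tools are borrowed. Besides the strategy of
\cite{HS}, we use multilevel splittings on grids that do not fit the domain or
the mesh \cite{KY,O,GWX}, the quasi-interpolant of Carstensen \cite{C,CV}, the
cut-off factors and thin bubble functions of \cite{V98}, and exponential
weights in the manner of Agmon \cite{A}.

Section~\ref{sec:ocp} recalls the control problem and gives an exact error
identity. Section~\ref{sec:fem} describes the scheme and the auxiliary grids.
The upper and lower bounds are stated and proved in Section~\ref{sec:est}.
Section~\ref{sec:sharp} shows that the range of the estimator cannot be
reduced.

\section{Optimal Control Problem}\label{sec:ocp}

Throughout, $\Omega\subset\R^n$, $n\in\{1,2,3\}$, is a bounded Lipschitz
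polyhedral domain. We write $\ip\cdot\cdot_D$ and $\|\cdot\|_D$ for the inner
product and norm of $L^2(D)$, and drop $D$ when $D=\Omega$. Functions on
$\Omega$ are extended by zero. The norm $\|\cdot\|_{-1}$ is dual to
$\|\nabla\cdot\|$ on $H^1_0(\Omega)$.

\subsection{Optimality Conditions}

Given $d\in L^2(\Omega)$ and $\alpha>0$, we minimise
$\frac12\|u-d\|^2+\frac\alpha2\|f\|^2$ over $u\in H^1_0(\Omega)$ and
$f\in L^2(\Omega)$ with $-\Delta u=f$. The optimal state $u$ and the adjoint
$z=\alpha f$ form the unique pair in $X:=H^1_0(\Omega)^2$ with
\begin{equation}\label{eq:kkt}
 \alpha\ip{\nabla u}{\nabla\phi}-\ip z\phi=0,\qquad
 \ip{\nabla z}{\nabla\phi}+\ip u\phi=\ip d\phi
 \qquad\forall\phi\in H^1_0(\Omega);
\end{equation}
see \cite[Section 2]{PP}. The natural length scale is
\[
 \eps:=\alpha^{1/4}.
\]

\subsection{An Error Identity}

For $(u_h,z_h)\in X$, let $\ee=(e_u,e_z):=(u-u_h,z-z_h)$ and define the
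residuals
\[
 R_u(\phi):=\eps^{-2}\ip{z_h}\phi-\eps^2\ip{\nabla u_h}{\nabla\phi},\qquad
 R_z(\phi):=\ip{d-u_h}\phi-\ip{\nabla z_h}{\nabla\phi}.
\]
With $U:=\eps^2e_u$ and $Z:=e_z$ we have
$\|\ee\|_X^2=\|\nabla U\|^2+\|\nabla Z\|^2$, and \eqref{eq:kkt} gives
\begin{equation}\label{eq:err}
 -\Delta U-\eps^{-2}Z=R_u,\qquad -\Delta Z+\eps^{-2}U=R_z
 \qquad\text{in }H^{-1}(\Omega).
\end{equation}

\begin{lemma}[Error identity]\label{lem:id}
For $R\in H^{-1}(\Omega)$ let
\[
 N(R):=\sup_{0\ne\phi\in H^1_0(\Omega)}
 \frac{R(\phi)}{(\|\nabla\phi\|^2+\eps^{-4}\|\phi\|_{-1}^2)^{1/2}} .
\]
Then $\|\ee\|_X^2=N(R_u)^2+N(R_z)^2$. Moreover $N(R)\le\|R\|_{-1}$, and
$N(v)\le\eps^2\|\nabla v\|$ for $v\in H^1_0(\Omega)$.
\end{lemma}

\begin{proof}
Expand in $L^2$-orthonormal Dirichlet eigenfunctions of $-\Delta$, with
eigenvalues $\kappa_i$. Then
$N(R)^2=\sum_i\kappa_i(\kappa_i^2+\eps^{-4})^{-1}R_i^2$, while \eqref{eq:err}
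gives $R_{u,i}^2+R_{z,i}^2=(\kappa_i^2+\eps^{-4})(U_i^2+Z_i^2)$. This proves
the identity. The inequalities follow by dropping one of the two terms in the
denominator.
\end{proof}

A slowly varying residual thus contributes to the error only through its
gradient. The estimator is designed to reproduce this.

\section{Finite Element Discretisation}\label{sec:fem}

Let $\TT$ be a conforming shape-regular mesh of $\Omega$, consisting of closed
simplices or parallelotopes $T$ of diameter $h_T$. Elements that touch have
comparable diameters; for $n=1$ this is what shape regularity means. The union
of the elements touching $T$ is $\widetilde T$, and the union of all facets is
$\Gamma$. We set
\[
 m_T:=\min(h_T,\eps).
\]
For $k\ge1$, let $\mathcal R_k(T)$ be $\mathbb P_k(T)$ on simplices and the
affinely mapped space $\mathbb Q_k(T)$ on parallelotopes. Let $V_h$ consist of
the functions in $H^1_0(\Omega)$ that lie in $\mathcal R_k(T)$ on each $T$. We
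write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $\Omega$, $k$ and
shape regularity, and $A\simeq B$ if $A\lesssim B\lesssim A$.

Let $\alpha_h\in L^\infty(\Omega)$ be any function with positive essential
infimum. The scheme of \cite{PP} determines $(u_h,z_h)\in V_h^2$ from the
coercive system
\begin{equation}\label{eq:fem}
 \ip{\alpha_h\nabla u_h}{\nabla\phi_h}-\ip{z_h}{\phi_h}=0,\qquad
 \ip{\nabla z_h}{\nabla\phi_h}+\ip{u_h}{\phi_h}=\ip d{\phi_h}
 \qquad\forall\phi_h\in V_h.
\end{equation}

\subsection{Residuals}

Derivatives of piecewise $H^1$ functions are taken elementwise in this section
and the next. For such a function $g$, we denote by $[g]$ the difference of
its traces on an interior facet, and its trace on a boundary facet. The jump
of the normal derivative is $\jump{\cdot}$; it is set to zero on
$\partial\Omega$.

Fix any splitting of the target,
\begin{equation}\label{eq:split}
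 d=d_h+d_0+d_1,\qquad d_h|_T\in\mathcal R_k(T),\quad
 d_0\in L^2(\Omega),\quad d_1|_T\in H^1(T).
\end{equation}
The function $d_h$ need not be continuous. The standard choice is the
elementwise $L^2$ projection of $d$, with $d_1=0$. For a piecewise smooth
target, $d_0=0$ may give a smaller oscillation on elements with $h_T\gg\eps$.
Define
\[
 r_u:=\eps^{-2}z_h+\eps^2\Delta u_h,\quad j_u:=\eps^2\jump{u_h},\qquad
 r_z:=d_h-u_h+\Delta z_h,\quad j_z:=\jump{z_h}.
\]

For a vertex $a$ of $\TT$, let $\vartheta_a$ be the lowest-order nodal basis
function and $\Omega_a$ its support. By \eqref{eq:fem}, $R_z$ vanishes on
$V_h$, whereas
$R_u(\phi_h)=\alpha^{-1/2}\ip{(\alpha_h-\alpha)\nabla u_h}{\nabla\phi_h}$ for
$\phi_h\in V_h$. We record this inconsistency in the mass-lumped function
\begin{equation}\label{eq:sigma}
 \sigma_h:=\alpha^{-1/2}\sum_{a\notin\partial\Omega}
 \frac{\ip{(\alpha_h-\alpha)\nabla u_h}{\nabla\vartheta_a}}
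      {\ip1{\vartheta_a}}\,\vartheta_a .
\end{equation}

\subsection{Auxiliary Grids}

For $\ell\ge0$ let $s_\ell:=2^{-\ell}\eps$. To each $x\in s_\ell\mathbb Z^n$
we attach the tensor-product hat function
\[
 \varphi_{\ell,x}(\xi):=\prod_{i=1}^n\max\{0,\,1-|\xi_i-x_i|/s_\ell\}.
\]
It is called \emph{interior} if $x+(-s_\ell,s_\ell)^n\subset\Omega$. Put
$\varphi^0_{\ell,x}:=\varphi_{\ell,x}$ for interior hats, and
$\varphi^0_{\ell,x}:=0$ otherwise. Let
$\boldsymbol t_1,\dots,\boldsymbol t_n$ be the coordinate vectors. For an
index $\lambda=(\ell,x,i)$, set $s_\lambda:=s_\ell$, $x_\lambda:=x$ and
\[
 \psi_\lambda:=s_\ell^{1-n/2}
 \big(\varphi^0_{\ell,x+s_\ell\boldsymbol t_i}-\varphi^0_{\ell,x}\big)
 \in H^1_0(\Omega),\qquad
 B_\lambda:=x+(-3s_\ell,3s_\ell)^n .
\]
Let $\cL$ be the set of indices with $\psi_\lambda\ne0$. The \emph{active}
indices are
\[
 \cA:=\{\lambda\in\cL:\ B_\lambda\text{ meets an element $T$ with }
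 h_T\le s_\lambda\}.
\]

\section{Residual Error Estimates}\label{sec:est}

Fix $\gamma\in[0,1)$ and a weight $\omega:\R^n\to(0,\infty)$ with
\begin{equation}\label{eq:weight}
 |\log\omega(x)-\log\omega(x')|\le\frac{\gamma}{\sqrt2\,\eps}\,|x-x'|
 \qquad\forall x,x'\in\R^n .
\end{equation}
The principal case is $\omega\equiv1$, $\gamma=0$. We write
$\|\ee\|_{X,\omega,D}^2:=\alpha\|\omega\nabla e_u\|_D^2
+\|\omega\nabla e_z\|_D^2$, and, for piecewise $H^1$ functions $g$,
\[
 |g|_T^2:=m_T^4\|\omega\nabla g\|_T^2+m_T^3\|\omega[g]\|_{\partial T}^2 .
\]
The following two theorems are our main results.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $(u,z)$ solve \eqref{eq:kkt} and $(u_h,z_h)$ solve \eqref{eq:fem}. For
$T\in\TT$ and $\lambda\in\cA$ define
\begin{align*}
 \zeta_{u,T}^2&:=|r_u|_T^2+m_T\|\omega j_u\|_{\partial T}^2,&
 \mu_\lambda&:=\omega(x_\lambda)\,|\ip{\sigma_h}{\psi_\lambda}|,\\
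 \zeta_{z,T}^2&:=|r_z|_T^2+m_T\|\omega j_z\|_{\partial T}^2,&
 \osc_T^2&:=m_T^2\|\omega d_0\|_T^2+|d_1|_T^2,
\end{align*}
and let $\zeta^2:=\sum_T(\zeta_{u,T}^2+\zeta_{z,T}^2)$,
$\mu^2:=\sum_{\lambda\in\cA}\mu_\lambda^2$ and $\osc^2:=\sum_T\osc_T^2$. Then
\[
 \|\ee\|_{X,\omega}\le\frac{C}{1-\gamma}\,(\zeta+\mu+\osc),
\]
where $C$ depends only on $\Omega$, $k$ and shape regularity.
\end{theorem}

\begin{remark}[Localisation]
For $D\subset\Omega$, the weight
$\omega=\exp(-\gamma\dist(\cdot,D)/(4\alpha)^{1/4})$ satisfies
\eqref{eq:weight}. Hence distant indicators, whether they stem from the mesh
or from $\alpha_h$, enter the bound for the error in $D$ with exponentially
small factors. The limiting rate $(4\alpha)^{-1/4}$ is the decay rate of the
boundary layer in \cite[Example 2]{PP}.
\end{remark}

\begin{theorem}[Lower bound]\label{thm:lower}
In the setting of Theorem~\ref{thm:upper}, every $T\in\TT$ satisfies
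\begin{equation}\label{eq:lowT}
 \zeta_{u,T}^2\le C\|\ee\|_{X,\omega,\widetilde T}^2,\qquad
 \zeta_{z,T}^2\le C\Big(\|\ee\|_{X,\omega,\widetilde T}^2
 +\sum_{T'\subset\widetilde T}\osc_{T'}^2\Big).
\end{equation}
Every subset $\cB\subset\cA$ satisfies
\begin{equation}\label{eq:lowB}
 \sum_{\lambda\in\cB}\mu_\lambda^2\le C\|\ee\|_{X,\omega,D(\cB)}^2,\qquad
 D(\cB):=\bigcup_{\lambda\in\cB}\{x\in\Omega:|x-x_\lambda|<Cs_\lambda\}.
\end{equation}
Again $C$ depends only on $\Omega$, $k$ and shape regularity. In particular,
for $\omega\equiv1$,
\[
 \|\ee\|_X+\osc\simeq\zeta+\mu+\osc .
\]
\end{theorem}

\begin{remark}[Comparison with \cite{PP}]
Take $\omega\equiv1$ and the standard splitting \eqref{eq:split}. The mesh
estimator of \cite{PP} satisfies
\[
 \eta_h^2\simeq\sum_T h_T^2\big(\|r_u\|_T^2+\|r_z+d_0\|_T^2\big)
 +h_T\big(\|j_u\|_{\partial T}^2+\|j_z\|_{\partial T}^2\big).
\]
Since $d_0$ is orthogonal to $r_z$ on each element, inverse estimates give
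$\zeta+\osc\lesssim\eta_h$. Lemma~\ref{lem:interp} and \eqref{eq:bessel} below
give $\mu\lesssim\eta_\alpha$. So Theorem~\ref{thm:upper} implies the upper
bound of \cite{PP}. Note also that $\mu=0$ if $\alpha_h=\alpha$, or if
$h_T>\eps$ for all $T$. In the latter case $\zeta$ alone detects the
inconsistency.
\end{remark}

The proofs rest on five lemmas. We abbreviate
$\omega_\lambda:=\omega(x_\lambda)$, and we use repeatedly that, by
\eqref{eq:weight}, $\sup_D\omega\lesssim\inf_D\omega$ on every set $D$ of
diameter $\lesssim\eps$.

\begin{lemma}[Active indices]\label{lem:geom}
If $\lambda\in\cA$, every element meeting $B_\lambda$ has
$h_T\lesssim s_\lambda$. If $\lambda\in\cL\setminus\cA$, then $B_\lambda$
meets a bounded number of elements, and each has $m_T\ge s_\lambda$. Moreover
$\#\cA\lesssim\#\TT$. Given index lists that depend only on $\TT$ and
$\alpha$, all numbers $\ip{\sigma_h}{\psi_\lambda}$, $\lambda\in\cA$, can be
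computed in $O(\#\TT)$ arithmetic operations.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:lip}
 h_T\lesssim h_{T'}+\dist(T,T')\qquad\forall T,T'\in\TT.
\end{equation}
Let $x\in T$ and $x'\in T'$ realise the distance, and choose a vertex $a$ of
$T$ with $\vartheta_a(x)\ge2^{-n}$. If $\vartheta_a(x')>0$, the two elements
touch. Otherwise $2^{-n}\lesssim h_T^{-1}|x-x'|$, because
$|\nabla\vartheta_a|\lesssim h_T^{-1}$ and the path metric of a bounded
Lipschitz domain is equivalent to the Euclidean one. This proves
\eqref{eq:lip} and the first claim. If $\lambda\notin\cA$, each element
meeting $B_\lambda$ has $h_T>s_\lambda$. By convexity and shape regularity it
occupies a volume $\gtrsim s_\lambda^n$ of the doubled box. The second claim
follows.

Choose $K\simeq1$ such that $h_T\le Ks_\lambda$ in the first claim. Let
$\mathcal P$ be the set of interior hats $\varphi_{\ell,x}$ whose support
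meets an element with $h_T\le Ks_\ell$. By \eqref{eq:lip}, all elements
meeting such a support have $h_T\lesssim s_\ell$. Hence
\[
 \#\mathcal P=\sum_T\sum_{\varphi_{\ell,x}\in\mathcal P}
 \frac{|T\cap\supp\varphi_{\ell,x}|}{(2s_\ell)^n}
 \lesssim\sum_T|T|\sum_{\ell:\,s_\ell\gtrsim h_T}s_\ell^{-n}\lesssim\#\TT .
\]
Each active index involves a hat in $\mathcal P$, and each hat occurs in $2n$
indices. Thus $\#\cA\lesssim\#\TT$.

For the evaluation we use the refinement relation
\begin{equation}\label{eq:refine}
 \varphi_{\ell,x}=\sum_{x'}\varphi_{\ell,x}(x')\,\varphi_{\ell+1,x'},
 \qquad\sum_{x'}\varphi_{\ell,x}(x')=2^n,
\end{equation}
where $x'$ runs through the \emph{children} $x+s_{\ell+1}\{-1,0,1\}^n$. The
open support of a hat is the union of those of its children. So a hat is
interior if and only if all its children are. Let $\ell(T)$ be the largest
level of an active index whose box meets $T$, or $-1$ if there is none. For
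interior hats put
$b_{\ell,x}:=\sum_{\ell(T)\ge\ell}\ip{\sigma_h}{\varphi_{\ell,x}}_T$. These
numbers vanish outside $\mathcal P$. They equal
$\ip{\sigma_h}{\varphi_{\ell,x}}$ for the hats occurring in active indices,
and
\[
 b_{\ell,x}=\sum_{x'}\varphi_{\ell,x}(x')\,b_{\ell+1,x'}
 +\sum_{\ell(T)=\ell}\ip{\sigma_h}{\varphi_{\ell,x}}_T .
\]
Each $T$ enters the last sum on at most one level. There it meets a bounded
number of grid cells, so it contributes a bounded number of polynomial
integrals over polytopes with boundedly many faces.
\end{proof}

\begin{lemma}[Quasi-interpolant, cf.\ \cite{C,CV,Br}]\label{lem:interp}
Let $\Pi_ag:=\ip g{\vartheta_a}/\ip1{\vartheta_a}$ for
$a\notin\partial\Omega$, let $\Pi_ag:=0$ for $a\in\partial\Omega$, and set
$I_hg:=\sum_a(\Pi_ag)\vartheta_a\in V_h$. For piecewise $H^1$ functions $g$,
\begin{equation}\label{eq:broken}
 \|g-\Pi_ag\|_{\Omega_a}^2\lesssim
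 \sum_{T\ni a}\big(h_T^2\|\nabla g\|_T^2+h_T\|[g]\|_{\partial T}^2\big).
\end{equation}
For $\phi\in H^1_0(\Omega)$ and $T\ni a$,
\begin{gather}
 h_T^{-1}\|\phi-\Pi_a\phi\|_T+h_T^{-1/2}\|\phi-\Pi_a\phi\|_{\partial T}
 \lesssim\|\nabla\phi\|_{\Omega_a},\qquad
 \|\nabla I_h\phi\|\lesssim\|\nabla\phi\|,\label{eq:approx}\\
 R_u(I_h\phi)=\ip{\sigma_h}\phi,\qquad R_z(I_h\phi)=0.\label{eq:orth}
\end{gather}
\end{lemma}

\begin{proof}
Apply the Poincar\'e inequality on each element. Use the trace inequality to
compare the element means across a facet containing $a$, or with zero across a
boundary facet. The patch $\Omega_a$ is connected through facets, and it has a
boundary facet if $a\in\partial\Omega$. For $a\notin\partial\Omega$, the mean
$\Pi_a$ is stable in $L^2(\Omega_a)$ and preserves constants. This gives
\eqref{eq:broken}. Then \eqref{eq:approx} follows from the trace inequality
and $\nabla I_h\phi=\sum_a(\Pi_a\phi-\phi)\nabla\vartheta_a$. Finally,
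\eqref{eq:orth} follows from \eqref{eq:fem} and \eqref{eq:sigma}.
\end{proof}

Let $W_\ell\subset H^1_0(\Omega)$ be the span of the interior hats of level
$\ell$. These spaces are nested by \eqref{eq:refine}, and
$\|\sum_xc_x\varphi_{\ell,x}\|_{\R^n}^2\simeq s_\ell^n\sum_xc_x^2$.

\begin{lemma}[Test functions]\label{lem:test}
For finitely supported coefficients $(c_\lambda)$,
\begin{equation}\label{eq:bessel}
 \Big\|\omega^{-1}\nabla\sum_\lambda c_\lambda\omega_\lambda\psi_\lambda
 \Big\|^2\lesssim\sum_\lambda c_\lambda^2 .
\end{equation}
For $\lambda\in\cL$ and piecewise $H^1$ functions $g$,
\begin{equation}\label{eq:cancel}
 |\ip g{\psi_\lambda}|\lesssim s_\lambda^{2-n/2}
 \big(\|\nabla g\|_{L^1(B_\lambda)}
 +\|[g]\|_{L^1(\Gamma\cap B_\lambda)}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $v\in W_{\ell'}$ and $w\in W_\ell$ with $\ell'\le\ell$. The function $v$
is harmonic on each cell of level $\ell'$. Integration by parts on these cells
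and inverse trace estimates give the classical strengthened Cauchy--Schwarz
inequality
\[
 |\ip{\nabla v}{\nabla w}|\lesssim s_{\ell'}^{-3/2}\|v\|\,s_\ell^{-1/2}\|w\|
 =2^{-(\ell-\ell')/2}\,s_{\ell'}^{-1}\|v\|\;s_\ell^{-1}\|w\| .
\]
On a single level,
$s_\ell^{-2}\|\sum c_\lambda\psi_\lambda\|^2\lesssim\sum c_\lambda^2$. Summing
over pairs of levels proves \eqref{eq:bessel} for $\omega\equiv1$. In general,
group the indices by the half-open cell of level $0$ containing $x_\lambda$.
The partial sums have supports of diameter $\lesssim\eps$ with bounded
overlap, and we apply the unweighted estimate to each.

The bracket in \eqref{eq:cancel} is the total variation $|Dg|(B_\lambda)$ of
the zero extension of $g$. If $\bar g$ is its mean on $B_\lambda$, the
Poincar\'e inequality in $BV$ gives
$\|g-\bar g\|_{L^1(B_\lambda)}\lesssim s_\lambda|Dg|(B_\lambda)$. Also
$|\psi_\lambda|\le s_\lambda^{1-n/2}$. If both hats in $\psi_\lambda$ are
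interior, then $\psi_\lambda$ has mean zero and \eqref{eq:cancel} follows.
Otherwise $x_\lambda+(-2s_\lambda,2s_\lambda)^n$ contains a point outside
$\Omega$. As $\Omega$ is bounded and Lipschitz, this implies
$|B_\lambda\setminus\Omega|\gtrsim s_\lambda^n$. Since $g$ vanishes on that
set, $\|g\|_{L^1(B_\lambda)}\lesssim\|g-\bar g\|_{L^1(B_\lambda)}$, and
\eqref{eq:cancel} follows again.
\end{proof}

For $R\in H^{-1}(\Omega)$ and $\cB\subset\cL$ define
\[
 G(R;\cB)^2:=\sum_{\lambda\in\cB}\omega_\lambda^2R(\psi_\lambda)^2,\qquad
 G(R):=G(R;\cL).
\]
The next lemma is the key step. It does not involve the mesh.

\begin{lemma}[Splitting of a residual]\label{lem:splitR}
For each $R\in H^{-1}(\Omega)$ there is $v\in W_0$ such that
$\eps^2\|\omega\nabla v\|\lesssim G(R)$ and
\begin{equation}\label{eq:rough}
 |R(\phi)-\ip v\phi|\lesssim G(R)
 \big(\|\omega^{-1}\nabla\phi\|+\eps^{-1}\|\omega^{-1}\phi\|\big)
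 \qquad\forall\phi\in H^1_0(\Omega).
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
 c_\ell(x):=s_\ell^{-n}R(\varphi^0_{\ell,x}),\qquad
 Q_\ell R:=\sum_{x\in s_\ell\mathbb Z^n}c_\ell(x)\varphi_{\ell,x}\in W_\ell,
 \qquad v:=Q_0R.
\]
Let $G_\ell^2$ be the contribution of level $\ell$ to $G(R)^2$, that is,
\[
 G_\ell^2=s_\ell^{n+2}\sum_{x,i}\omega(x)^2
 |c_\ell(x+s_\ell\boldsymbol t_i)-c_\ell(x)|^2 .
\]
Since $v$ is the multilinear interpolant of $c_0$, we have
$\eps^2\|\omega\nabla v\|\lesssim G_0$.

\emph{Two estimates on each level.} For an interior hat,
\[
 R(\varphi_{\ell,x})-\ip{Q_\ell R}{\varphi_{\ell,x}}
 =\sum_{x'\in s_\ell\mathbb Z^n}\big(c_\ell(x)-c_\ell(x')\big)
 \ip{\varphi_{\ell,x'}}{\varphi_{\ell,x}} .
\]
Only points with $|x-x'|_\infty\le s_\ell$ contribute, and they are joined to
$x$ by at most $n$ grid edges. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:lev1}
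 |R(w)-\ip{Q_\ell R}w|\lesssim G_\ell\,s_\ell^{-1}\|\omega^{-1}w\|
 \qquad\forall w\in W_\ell.
\end{equation}
Next let $\ell\ge1$. Each $c_{\ell-1}(x)$ is a convex combination of the
values of $c_\ell$ at the children of $x$. For an interior hat this is
\eqref{eq:refine}. Any other hat has a child that is not interior, and both
values are zero. So at every point $\xi$, both $Q_{\ell-1}R$ and $Q_\ell R$
are convex combinations of values $c_\ell(x')$ with
$|x'-\xi|_\infty\le3s_\ell$. Therefore
\begin{equation}\label{eq:lev2}
 \|\omega(Q_\ell-Q_{\ell-1})R\|\lesssim s_\ell^{-1}G_\ell .
\end{equation}

\emph{A stable decomposition.} For $\phi\in H^1_0(\Omega)$, viewed as a
functional through $\ip\cdot\cdot$, put $\phi_0:=Q_0\phi$ and
$\phi_\ell:=(Q_\ell-Q_{\ell-1})\phi\in W_\ell$. We claim that
\begin{equation}\label{eq:stable}
 \sum_{\ell\ge0}s_\ell^{-2}\|\omega^{-1}\phi_\ell\|^2
 \lesssim\|\omega^{-1}\nabla\phi\|^2+\eps^{-2}\|\omega^{-1}\phi\|^2 .
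\end{equation}
Let $\overline Q_\ell$ be defined like $Q_\ell$, but with all hats on $\R^n$.
It is local, uniformly bounded in $L^2$, and reproduces affine functions.
Hence $\|g-\overline Q_\ell g\|_{\R^n}\lesssim s_\ell^2\|D^2g\|_{\R^n}$ for
$g\in H^2(\R^n)$. Splitting $\phi$ at frequency $s_\ell^{-1}$ gives
\[
 \sum_\ell s_\ell^{-2}\|\phi-\overline Q_\ell\phi\|_{\R^n}^2
 \lesssim\int_{\R^n}\sum_\ell\min(s_\ell^{-2},s_\ell^2|\xi|^4)\,
 |\widehat\phi(\xi)|^2\,d\xi\lesssim\|\nabla\phi\|^2 .
\]
Let $\delta_\Omega:=\dist(\cdot,\partial\Omega)$. A hat that is not interior
meets $\Omega$ only where $\delta_\Omega\le2\sqrt n\,s_\ell$, so
\[
 \sum_\ell s_\ell^{-2}\|(\overline Q_\ell-Q_\ell)\phi\|_{\R^n}^2
 \lesssim\sum_\ell s_\ell^{-2}
 \|\phi\|^2_{\{\delta_\Omega\le2\sqrt n s_\ell\}}
 \lesssim\|\phi/\delta_\Omega\|^2\lesssim\|\nabla\phi\|^2 .
\]
The last step is Hardy's inequality on $H^1_0$ of a bounded Lipschitz domain
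\cite{N}. Together with $\|Q_0\phi\|\lesssim\|\phi\|$, this proves
\eqref{eq:stable} for $\omega\equiv1$. For a general weight, apply this case
to each term of $\phi=\sum_x\varphi_{0,x}\phi$. All components of
$\varphi_{0,x}\phi$ are supported in $x+[-3\eps,3\eps]^n$, and these cubes
have bounded overlap. So \eqref{eq:stable} follows on multiplying by
$\omega(x)^{-2}$ and summing.

\emph{Conclusion.} By density we may take $\phi\in C_c^\infty(\Omega)$. Then
$Q_\ell\phi=\overline Q_\ell\phi$ for large $\ell$, and
$\phi=\sum_\ell\phi_\ell$ in $H^1_0(\Omega)$. By \eqref{eq:lev1} and
\eqref{eq:lev2},
\begin{align*}
 |R(\phi_\ell)-\ip v{\phi_\ell}|
 &\le|R(\phi_\ell)-\ip{Q_\ell R}{\phi_\ell}|
 +\sum_{\ell'=1}^\ell|\ip{(Q_{\ell'}-Q_{\ell'-1})R}{\phi_\ell}|\\
 &\lesssim\sum_{\ell'=0}^\ell2^{\ell'-\ell}G_{\ell'}\;
 s_\ell^{-1}\|\omega^{-1}\phi_\ell\| .
\end{align*}
Summing over $\ell$, Young's convolution inequality and \eqref{eq:stable} give
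\eqref{eq:rough}.
\end{proof}

From now on we treat $R\in\{R_u,R_z\}$ together. Elementwise integration by
parts and \eqref{eq:err} give two representations,
\begin{equation}\label{eq:rep}
 R(\phi)=\ip{r+g_0+g_1}\phi-\ip j\phi_\Gamma
 =\ip{\nabla y}{\nabla\phi}+\ip w\phi ,
\end{equation}
where
\[
 (r,j,g_0,g_1,y,w)=
 \begin{cases}
 (r_u,j_u,0,0,U,-\eps^{-2}Z)&\text{if }R=R_u,\\
 (r_z,j_z,d_0,d_1,Z,\eps^{-2}U)&\text{if }R=R_z.
 \end{cases}
\]
In both cases $y,w\in H^1_0(\Omega)$ and
\begin{equation}\label{eq:yw}
 \|\omega\nabla y\|_D^2+\eps^4\|\omega\nabla w\|_D^2=\|\ee\|_{X,\omega,D}^2 .
\end{equation}
Put $\xi_T^2:=\zeta_{u,T}^2$ if $R=R_u$, and
$\xi_T^2:=\zeta_{z,T}^2+\osc_T^2$ if $R=R_z$.

\begin{lemma}[Reduction to the active indices]\label{lem:reduce}
For $\cB\subset\cA$, let $\TT(\cB)$ be the set of elements touching an element
that meets some $B_\lambda$, $\lambda\in\cB$. Then
\begin{align}
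 G(R;\cL\setminus\cA)^2&\lesssim\sum_{T\in\TT}\xi_T^2,\label{eq:fine}\\
 \sum_{\lambda\in\cB}\omega_\lambda^2R(\psi_\lambda-I_h\psi_\lambda)^2
 &\lesssim\sum_{T\in\TT(\cB)}\xi_T^2.\label{eq:coarse}
\end{align}
\end{lemma}

\begin{proof}
Let $g:=r+g_1$. For $\lambda\notin\cA$, Lemma~\ref{lem:geom} shows that
$\Gamma\cap B_\lambda$ has surface measure $\lesssim s_\lambda^{n-1}$. The
first form of \eqref{eq:rep}, \eqref{eq:cancel} and the Cauchy--Schwarz
inequality give
\[
 R(\psi_\lambda)^2\lesssim s_\lambda^4\|\nabla g\|_{B_\lambda}^2
 +s_\lambda^3\|[g]\|_{\Gamma\cap B_\lambda}^2
 +s_\lambda^2\|g_0\|_{B_\lambda}^2
 +s_\lambda\|j\|_{\Gamma\cap B_\lambda}^2 .
\]
Multiply by $\omega_\lambda^2$ and sum. The boxes of one level have bounded
overlap, and an element $T$ contributes only on levels with $s_\ell\le m_T$.
Summing the four geometric series proves \eqref{eq:fine}.

For \eqref{eq:coarse}, let
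$\phi=\sum_{\lambda\in\cB}c_\lambda\omega_\lambda\psi_\lambda$. We have
$\phi-I_h\phi=\sum_a\vartheta_a(\phi-\Pi_a\phi)$. The term of an interior
vertex has mean zero, and $\Pi_ag=0$ at a boundary vertex. Thus
\[
 R(\phi-I_h\phi)=\sum_a\Big(
 \ip{g-\Pi_ag+g_0}{\vartheta_a(\phi-\Pi_a\phi)}
 -\ip j{\vartheta_a(\phi-\Pi_a\phi)}_\Gamma\Big).
\]
Only patches $\Omega_a$ meeting $\supp\phi$ contribute. Their elements lie in
$\TT(\cB)$ and have $h_T\lesssim\eps$ by Lemma~\ref{lem:geom}, so that
$h_T\simeq m_T$. By \eqref{eq:broken}, \eqref{eq:approx} and
\eqref{eq:bessel},
\[
 |R(\phi-I_h\phi)|^2\lesssim\|\omega^{-1}\nabla\phi\|^2
 \sum_{T\in\TT(\cB)}\xi_T^2
 \lesssim\sum_{\lambda\in\cB}c_\lambda^2\sum_{T\in\TT(\cB)}\xi_T^2 .
\]
Now choose $c_\lambda=\omega_\lambda R(\psi_\lambda-I_h\psi_\lambda)$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:upper}}

Let $v_u$ and $v_z$ be the functions given by Lemma~\ref{lem:splitR} for $R_u$
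and $R_z$. We absorb them into the zero-order terms of \eqref{eq:err} by
setting
\[
 \widetilde U:=U-\eps^2v_z,\qquad\widetilde Z:=Z+\eps^2v_u .
\]
Then
\begin{equation}\label{eq:shift}
\begin{aligned}
 -\Delta\widetilde U-\eps^{-2}\widetilde Z&=F_u:=R_u-v_u+\eps^2\Delta v_z,\\
 -\Delta\widetilde Z+\eps^{-2}\widetilde U&=F_z:=R_z-v_z-\eps^2\Delta v_u,
\end{aligned}
\end{equation}
with all Laplacians understood in $H^{-1}(\Omega)$. Put
$G_*:=G(R_u)+G(R_z)$. By Lemma~\ref{lem:splitR},
\begin{equation}\label{eq:F}
 |F_u(\phi)|+|F_z(\phi)|\lesssim
 G_*\big(\|\omega^{-1}\nabla\phi\|+\eps^{-1}\|\omega^{-1}\phi\|\big).
\end{equation}
Let $A^2:=|\nabla\widetilde U|^2+|\nabla\widetilde Z|^2$,
$B^2:=\eps^{-2}(\widetilde U^2+\widetilde Z^2)$ and
$H^2:=\int_\Omega\omega^2(A^2+B^2)$. Test the two equations in
\eqref{eq:shift} with $\omega^2(\widetilde U-\widetilde Z)$ and
$\omega^2(\widetilde U+\widetilde Z)$ respectively, and add. This is a
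weighted form of the usual stability argument for the optimality system; cf.\
\cite{Z}. The mixed terms cancel, and the left-hand side equals
\[
 H^2+\int_\Omega2\omega\nabla\omega\cdot
 \big((\widetilde U-\widetilde Z)\nabla\widetilde U
 +(\widetilde U+\widetilde Z)\nabla\widetilde Z\big).
\]
The vector in brackets has length at most $\sqrt2\,\eps AB$. By
\eqref{eq:weight}, the integral is at most
$\gamma\int_\Omega2\omega^2AB\le\gamma H^2$ in modulus. By \eqref{eq:F} and
\eqref{eq:weight}, the right-hand side is $\lesssim G_*H$. Hence
$(1-\gamma)H\lesssim G_*$, and
\[
 \|\ee\|_{X,\omega}\le H+\eps^2\|\omega\nabla v_u\|+\eps^2\|\omega\nabla v_z\|
 \lesssim\frac{G_*}{1-\gamma}.
\]
It remains to bound $G_*$. The inactive indices are covered by
\eqref{eq:fine}. For $\lambda\in\cA$, \eqref{eq:orth} gives
\begin{equation}\label{eq:active}
 R_u(\psi_\lambda)=\ip{\sigma_h}{\psi_\lambda}
 +R_u(\psi_\lambda-I_h\psi_\lambda),\qquad
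 R_z(\psi_\lambda)=R_z(\psi_\lambda-I_h\psi_\lambda).
\end{equation}
So \eqref{eq:coarse} with $\cB=\cA$ yields $G_*\lesssim\zeta+\mu+\osc$. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

We treat the element terms, the facet terms and the regularisation estimator
in turn, using the notation of \eqref{eq:rep}. In the first two parts $T$ is
fixed and $m:=m_T$.

\paragraph{1. The element terms.}
Subdivide $T$ uniformly into shape-regular pieces $K$ of diameter $\simeq m$.
Let $\beta_K$ be the polynomial bubble function of $K$, and take
$\phi:=-\operatorname{div}(\beta_K^2\nabla r)\in H^1_0(K)$. Scaling gives
$\|\phi\|_K+m\|\nabla\phi\|_K\lesssim m^{-1}\|\nabla r\|_K$ and
$\|\beta_K\nabla r\|_K\simeq\|\nabla r\|_K$. By \eqref{eq:rep} and integration
by parts,
\[
 \ip{\nabla(r+g_1-w)}{\beta_K^2\nabla r}_K
 =\ip{\nabla y}{\nabla\phi}_K-\ip{g_0}\phi_K .
\]
Therefore
\[
 m^2\|\nabla r\|_K\lesssim\|\nabla y\|_K+m^2\|\nabla w\|_K
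 +m\|g_0\|_K+m^2\|\nabla g_1\|_K .
\]
Insert the weight, square and sum over $K$. Since $m\le\eps$, \eqref{eq:yw}
gives
\begin{equation}\label{eq:elem}
 m^4\|\omega\nabla r\|_T^2\lesssim\|\ee\|_{X,\omega,T}^2
 +m^2\|\omega g_0\|_T^2+|g_1|_T^2 .
\end{equation}

\paragraph{2. The facet terms.}
Let $E$ be an interior facet of $T$, with unit normal $\boldsymbol n$ pointing
into $T$. Subdivide $E$ into shape-regular pieces $F$ of diameter $\simeq m$.
Let $F'$ be $F$ shrunk by the factor $\frac12$ about its barycentre, and let
$\beta$ be the bubble function of $F'$, extended by zero. For $n=1$ take
$F'=F=E$ and $\beta=1$. By shape regularity there is $\delta\simeq m$ such
that the disjoint prisms
\[
 P_F:=\{x+t\boldsymbol n:\ x\in F',\ |t|<\delta\}
\]
lie in the two elements sharing $E$. For a fixed $\chi\in C_c^\infty(-1,1)$
and $q\in\{j|_E,[r]|_E\}$, put
\[
 \phi(x+t\boldsymbol n):=\beta(x)q(x)\chi(t/\delta),\qquad
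 \chi^\pm:=\int_0^1\chi(\pm t)\,dt .
\]
As $q$ is a polynomial of bounded degree,
$\|\phi\|+m\|\nabla\phi\|\lesssim m^{1/2}\|q\|_F$ and
$\ip q{\beta q}_F\simeq\|q\|_F^2$.

Let $g:=r+g_1-w$, with traces $g^\pm$ from the sides $\pm t>0$. Integration
along normal segments gives
\[
 \big|\ip g\phi-\delta\ip{\chi^+g^++\chi^-g^-}{\beta q}_F\big|
 \lesssim m^{3/2}\|\nabla g\|_{P_F}\|q\|_F .
\]
Set $M_F:=\|\nabla y\|_{P_F}+m\|g_0\|_{P_F}+m^2\|\nabla g\|_{P_F}$. Inserting
$\phi$ in \eqref{eq:rep}, we obtain
\[
 \big|\delta\ip{\chi^+g^++\chi^-g^-}{\beta q}_F-\chi(0)\ip j{\beta q}_F\big|
 \lesssim m^{-1/2}M_F\|q\|_F .
\]
First choose $\chi(0)=1$, $\chi^\pm=0$ and $q=j$. Then choose $\chi$ odd with
$\chi^+=1$ and $q=[r]=r^+-r^-$, noting that $[g]=[r]+[g_1]$. These two choices
give
\[
 m^{1/2}\|j\|_F\lesssim M_F,\qquad
 m^{3/2}\|[r]\|_F\lesssim M_F+m^{3/2}\|[g_1]\|_F .
\]
On a boundary facet $j=0$. There we use the half prisms inside $T$ and
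$\chi\in C_c^\infty(0,1)$ with $\chi^+=1$. Since $w$ has zero trace, the
second bound holds again.

Insert the weight, square, and sum over $F$ and $E$. The terms $\nabla r$ in
$M_F$ are bounded by \eqref{eq:elem} on $T$ and on its neighbours $T'$, for
which $m_{T'}\simeq m$. This proves \eqref{eq:lowT}. No oscillation appears
for $R_u$, because then $g_0=g_1=0$.

\paragraph{3. The regularisation estimator.}
Let $D_0:=\Omega\cap\bigcup_{\lambda\in\cB}B_\lambda$, and use the second form
of \eqref{eq:rep} with $R=R_u$. By \eqref{eq:bessel} and duality in $\ell^2$,
\[
 \sum_{\lambda\in\cB}\omega_\lambda^2\ip{\nabla y}{\nabla\psi_\lambda}^2
 \lesssim\|\omega\nabla y\|_{D_0}^2 .
\]
Since $[w]=0$, \eqref{eq:cancel} gives
$|\ip w{\psi_\lambda}|\lesssim s_\lambda^2\|\nabla w\|_{B_\lambda}$. Hence
\[
 \sum_{\lambda\in\cB}\omega_\lambda^2\ip w{\psi_\lambda}^2
 \lesssim\sum_{\ell\ge0}s_\ell^4\|\omega\nabla w\|_{D_0}^2
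 \lesssim\eps^4\|\omega\nabla w\|_{D_0}^2 .
\]
Thus $G(R_u;\cB)\lesssim\|\ee\|_{X,\omega,D_0}$ by \eqref{eq:yw}. Now
\eqref{eq:active}, \eqref{eq:coarse} and \eqref{eq:lowT} give
\[
 \sum_{\lambda\in\cB}\mu_\lambda^2
 \lesssim G(R_u;\cB)^2+\sum_{T\in\TT(\cB)}\zeta_{u,T}^2
 \lesssim\|\ee\|_{X,\omega,D_0}^2
 +\sum_{T\in\TT(\cB)}\|\ee\|_{X,\omega,\widetilde T}^2 .
\]
The patches $\widetilde T$ have bounded overlap. By Lemma~\ref{lem:geom}, each
lies within a distance $Cs_\lambda$ of $x_\lambda$ for some $\lambda\in\cB$.
This proves \eqref{eq:lowB}. \qed

\section{Sharpness Results}\label{sec:sharp}

For $\alpha_h=\alpha$, our estimator uses only element patches. We now show
that no estimator of this kind can be robust once $\alpha_h$ is allowed to
vary, even by a factor of four. In this section $\Omega=(0,1)$, $k=1$,
$\omega\equiv1$, and the mesh is uniform with size $h$. We call the data
\emph{admissible} if $d\in V_h$ and $\alpha_h$ is piecewise constant with
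$\alpha\le\alpha_h\le4\alpha$. We take $d_h=d$, so there is no oscillation.

\begin{definition}[Range of an estimator]
An estimator $\eta=(\sum_T\eta_T^2)^{1/2}$ has range $\varrho$ if each
$\eta_T\ge0$ is a Borel function of the restrictions of $d$, $\alpha_h$, $u_h$
and $z_h$ to the elements at distance at most $\varrho$ from $T$. This
function may depend on $T$, $h$ and $\alpha$ in any way.
\end{definition}

\begin{theorem}[Necessary range]\label{thm:range}
There are absolute constants $c,C,\eps_0>0$ such that the following holds for
$\eps\le\eps_0$, $h\le\eps^2$ and $h\le\varrho\le\eps$. If an estimator of
range $\varrho$ satisfies $c_*\|\ee\|_X\le\eta\le C_*\|\ee\|_X$ for all
admissible data, with $c_*>0$, then
\begin{equation}\label{eq:gap}
 \frac{C_*}{c_*}\ge c\max_{p\in\{1,2\}}
 \min\big\{(\eps/\varrho)^p,\ \eps^{p-3}\big\}.
\end{equation}
Conversely, there is an estimator of range $\varrho$ with
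$C_*/c_*\le C(\eps/\varrho)^2$.
\end{theorem}

\begin{remark}[Consequences]
Under these hypotheses, a ratio $C_*/c_*$ that stays bounded as $\alpha\to0$
forces $\varrho$ to be of order $\alpha^{1/4}$. For
$\alpha^{3/8}\le\varrho\le\alpha^{1/4}$, the best ratio has the exact order
$\alpha^{1/2}\varrho^{-2}$. For $h\le\alpha^{3/4}$, every estimator based on
element patches has $C_*/c_*\ge c\,\alpha^{-1/2}$.
\end{remark}

The proof uses manufactured discrete solutions. Let $\cI$ be the nodal
interpolant and $S:=\cI\sin(\pi\,\cdot)$. Then
\[
 \ip{S'}{\phi_h'}=\Lambda\ip S{\phi_h}\quad\forall\phi_h\in V_h,\qquad
 \Lambda=\frac6{h^2}\,\frac{1-\cos\pi h}{2+\cos\pi h}\simeq1 .
\]
For small $h$, we have $S'\ge1$ on the elements meeting $(0,\frac38)$. Let
$y\in C_c^\infty(0,\frac38)$ with $|y'|\le\frac14$, and define
\begin{equation}\label{eq:family}
 u_h:=\tfrac12S+\cI y,\qquad z_h:=\alpha\Lambda S,\qquad
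 d:=u_h+\alpha\Lambda^2S .
\end{equation}
Put $\alpha_h:=\alpha S'/u_h'$ on those elements, and $\alpha_h:=2\alpha$ on
all others. These data are admissible. Since $\alpha_hu_h'=\alpha S'$, the
pair $(u_h,z_h)$ solves \eqref{eq:fem}. On each element, all four functions
are determined by the restriction of $y$ to that element.

Second derivatives are now distributional. The functional $J:=S''+\Lambda S$
satisfies $J(\phi)=\Lambda\ip S{\phi-\cI\phi}$, so $\|J\|_{-1}\lesssim h$. The
residuals are
\[
 R_u=\eps^2\big(\tfrac12\Lambda S+\tfrac12J+(\cI y)''\big),\qquad
 R_z=\alpha\Lambda J .
\]
Write $\mathcal E(y):=\eps^{-2}\|\ee\|_X$ for the data \eqref{eq:family}. If
$h\le\eps^2$, Lemma~\ref{lem:id} gives
\begin{equation}\label{eq:E}
 \big|\mathcal E(y)-N((\cI y)'')\big|\lesssim\eps^2 .
\end{equation}
For every $y\in C_c^\infty(0,1)$, the same lemma gives
\begin{equation}\label{eq:Ny}
 N((\cI y)'')\le\|y'\|,\qquad N((\cI y-y)'')\le h\|y''\|,\qquad
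 N(y'')\le\eps^2\|y'''\| .
\end{equation}

\begin{example}[Constant $\alpha_h$]\label{ex:const}
Take $y=0$ and $h\le\eps^2$, so that $\alpha_h\equiv2\alpha$. Then
$\|\ee\|_X\lesssim\alpha$ by \eqref{eq:E}, whereas
$\eta_\alpha=\frac12\alpha^{1/2}\|S'\|\simeq\alpha^{1/2}$.
\end{example}

\subsection*{Proof of Theorem \ref{thm:range}}

We construct data with large error which, near every element, coincide with
data of small error. Fix $p\in\{1,2\}$ and three cut-off functions: a non-zero
$\chi_0\in C_c^\infty(\frac18,\frac14)$; a function
$\chi_1\in C_c^\infty(0,\frac38)$ equal to $1$ on $[\frac1{16},\frac5{16}]$;
and a function $\chi_2\in C_c^\infty(-5,5)$ equal to $1$ on $[-4,4]$.
Throughout, $\eps_0$ is sufficiently small.

\paragraph{1. Two families of data.}
Let $Y(x):=\eps^p\chi_0(x)\sin(x/\eps)$. Then
$\|Y^{(l)}\|_\infty\lesssim\eps^{p-l}$ for $l\le3$, and
$\|Y''\|\simeq\eps^{p-2}$. Testing with $\phi=Y''$ in the definition of $N$
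gives
\begin{equation}\label{eq:NY}
 N(Y'')\ge\frac{\|Y''\|^2}{\|Y'''\|+\eps^{-2}\|Y'\|}\gtrsim\eps^{p-1}.
\end{equation}
For $\nu\in\mathbb Z$, let $P_\nu$ be the Taylor polynomial of degree $p$ of
$Y$ at $x_\nu:=\nu\varrho$. For $i=0,\dots,9$, define
\[
 Y_i(x):=\sum_{\nu\equiv i\ (\mathrm{mod}\ 10)}
 \chi_2\Big(\frac{x-x_\nu}\varrho\Big)\big(Y(x)-P_\nu(x)\big).
\]
The terms have disjoint supports, lying within $10\varrho$ of $\supp\chi_0$.
Taylor's theorem gives $\|Y_i'\|_\infty\lesssim\varrho^p/\eps\le1$.

Let $\mathcal Q_t:=\{q\in\mathbb P_p:\|q\|_{L^\infty(0,1)}\le t\}$. The
derivatives of $Y$ up to order $p$ are uniformly bounded, so there is an
absolute constant $M$ with $\mathcal Q_1+P_\nu\subset\mathcal Q_M$ for all
$\nu$. Choose an absolute constant $\theta>0$ so small that the functions
\[
 y_q:=\theta(Y+\chi_1q)\quad(q\in\mathcal Q_1),\qquad
 y_{i,q}:=\theta(Y_i+\chi_1q)\quad(q\in\mathcal Q_M)
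\]
have derivatives bounded by $\frac14$. By \eqref{eq:Ny} and $h\le\eps^2$,
\[
 N((\cI(\chi_1q))'')\lesssim\eps^2,\qquad
 N((\cI Y-Y)'')\lesssim\eps^p,\qquad
 N((\cI Y_i)'')\lesssim\varrho^p/\eps .
\]
Combining these with \eqref{eq:E} and \eqref{eq:NY}, we obtain
\begin{equation}\label{eq:two}
 \mathcal E(y_q)\gtrsim\eps^{p-1},\qquad
 \mathcal E(y_{i,q})\lesssim\varrho^p/\eps+\eps^2 .
\end{equation}

\paragraph{2. The families agree locally.}
Let the left endpoint of $T$ lie in $[x_\nu,x_{\nu+1})$, and let
$i\equiv\nu\pmod{10}$. Since $h\le\varrho$, all elements on which $\eta_T$
depends lie in $[x_\nu-4\varrho,x_\nu+4\varrho]$. On this interval
$Y_i=Y-P_\nu$. Also $\chi_1P_\nu=P_\nu$ there, since $P_\nu=0$ unless
$x_\nu\in\supp\chi_0$. Hence $y_q=y_{i,q+P_\nu}$ on the interval, and
\[
 \eta_T(y_q)=\eta_T(y_{i,q+P_\nu})\qquad\forall q\in\mathcal Q_1 .
\]
Square, integrate with respect to Lebesgue measure on $\mathbb P_p$, and use
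translation invariance. Summing over $T$ gives
\[
 \int_{\mathcal Q_1}\eta(y_q)^2\,dq
 \le\sum_{i=0}^9\int_{\mathcal Q_M}\eta(y_{i,q})^2\,dq .
\]
By \eqref{eq:two}, $c_*\eps^{p-1}\lesssim C_*(\varrho^p/\eps+\eps^2)$. This is
\eqref{eq:gap}.

\paragraph{3. The converse.}
Choose $L$ with $\varrho/8<s_L\le\varrho/4$, and let $\cL_L$ be the set of
indices of level at least $L$. Put
\[
 \eta^2:=\zeta^2+\sum_{\lambda\in\cA\cap\cL_L}\mu_\lambda^2,
\]
and assign each $\mu_\lambda$ to an element meeting $\supp\psi_\lambda$. Such
a term uses only elements within a distance
$3s_\lambda+h\le4s_\lambda\le\varrho$, so $\eta$ has range $\varrho$.
Theorem~\ref{thm:lower} gives $\eta\lesssim\|\ee\|_X$.

Now apply Lemma~\ref{lem:splitR} with $s_L$ in place of $\eps$. Since
$\|\phi\|^2\le\|\nabla\phi\|\|\phi\|_{-1}$, we obtain
\[
 N(R)\le\eps^2\|\nabla v\|+N(R-v)
 \lesssim\big((\eps/s_L)^2+\eps/s_L\big)\,G(R;\cL_L).
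\]
For $R\in\{R_u,R_z\}$, Lemma~\ref{lem:reduce} and \eqref{eq:active} give
$G(R;\cL_L)\lesssim\eta$. By Lemma~\ref{lem:id},
$\|\ee\|_X\lesssim(\eps/\varrho)^2\eta$. \qed

\section{Conclusions}

We have shown that the error of the adaptively regularised scheme of \cite{PP}
is equivalent, up to data oscillation, to an explicit estimator, uniformly in
$\alpha$, $\alpha_h$ and the mesh size. The equivalence localises on the scale
$\alpha^{1/4}$. The one-dimensional construction shows that a robust estimator
must, in general, examine the inconsistency on that same scale.

The analysis covers unconstrained distributed control of the Poisson equation
with constant $\alpha$, and the constants depend on the polynomial degree. We
have not studied the convergence or the practical performance of an adaptive
loop driven by $\zeta_{u,T}$, $\zeta_{z,T}$ and $\mu_\lambda$. These
questions, and the extension to control constraints, remain for future work.

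\end{document}
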